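\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}
\title{A short proof of asymptotic normality in kernel regression
for quasi-associated Hilbertian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Douge's central limit theorem for kernel regression
with a Hilbert-valued regressor and quasi-associated observations. One
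inequality for characteristic functions replaces both the block decomposition
and the computation of the variance of the dependent sum.
\end{abstract}
\end{frontmatter}

\section{Introduction}

\noindent For strongly mixing data, kernel regression on a functional variable
goes back to \cite{FV} and, as regards asymptotic normality, to \cite{Masry}.
\cite{Douge} obtained the central limit theorem under quasi-association, the
dependence condition of \cite{BS}. His proof first finds the asymptotic
variance of the dependent sum. It then cuts the sample into large and small
blocks, discards the small blocks and a remainder, decouples the large blocks,
and checks Lindeberg's condition for them. Related theorems were later given by
\cite{DM} for the conditional distribution function and by \cite{BLM} for the
single index model.

We prove Douge's theorem, with his conditions on the bandwidth and on the decay
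of covariances, without any of these steps. We show that the characteristic
function of the sum is close to the $n$th power of that of one summand, and
then apply Taylor's formula to that summand. The argument starts from the
definition of quasi-association and quotes no result on dependent variables.

The underlying devices are known. Telescoping a characteristic function into
covariances is the method of \cite{Newman}, which Douge applies to blocks.
Treating a kernel sum one term at a time, with separate bounds for the recent
and the remote past, is the idea of \cite{CD} and of \cite{BDLR}; see also
\cite{ABD} for regression under weak dependence. The closest argument is that
of \citet[Lemma~3 and Proposition~4.2 of the arXiv version]{BDLR}, who treat
density estimation for real time series by Lindeberg's replacement method, and
our Lemma~\ref{lem} is a variant of it. Their proposition does not cover
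Hilbertian regressors or unbounded responses, and has different bandwidth
conditions. Here no Gaussian replacement is needed. Moreover, we estimate all
moments before truncating the response. The truncation level then enters a
single error term, and this term is exactly the one that Douge assumes to tend
to zero.

Let $\mathcal H$ be a separable real Hilbert space with orthonormal basis
$(e_k)_{k\ge1}$, and let $Z_j=(X_j,Y_j)$, $j\ge1$, be a stationary sequence in
$\mathcal E=\mathcal H\times\R$. Its coordinates are $Z_j^0=Y_j$ and
$Z_j^k=\langle X_j,e_k\rangle$. As usual for quasi-association, Lipschitz
constants of functions of several real variables refer to the $\ell^1$ norm.

\begin{definition}\label{def}
The sequence $(Z_j)$ is quasi-associated if
\begin{multline*}
\big|\Cov\big(f(Z_j^k:j\in I,\,k\le d),\ g(Z_l^k:l\in J,\,k\le d)\big)\big|\\
\le\Lip(f)\,\Lip(g)\sum_{j\in I}\sum_{l\in J}\sum_{k,k'\le d}
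|\Cov(Z_j^k,Z_l^{k'})|
\end{multline*}
whenever $d\ge1$, the sets $I,J$ are finite and disjoint, and $f,g$ are real,
bounded and Lipschitz.
\end{definition}

\noindent Dependence is measured by
\[
\lambda_{jl}=\sum_{k,k'\ge0}|\Cov(Z_j^k,Z_l^{k'})|,\qquad
\lambda_m=\sup_j\sum_{l:\,|l-j|\ge m}\lambda_{jl}.
\]
Fix $x\in\mathcal H$, a function $\varphi:\R\to\R$, a kernel $K$ and positive
bandwidths $h_n\to0$. Write
\[
D_j=\|x-X_j\|,\qquad F(u)=P(D_1\le u),\qquad
\Delta_j=K(D_j/h_n),\qquad \Gamma_j=\varphi(Y_j)\Delta_j .
\]
The regression function $r(u)=\E(\varphi(Y_1)\mid X_1=u)$ is estimated at $x$
by $r_n(x)=g_n(x)/f_n(x)$, with $0/0=0$, where
\[
g_n(x)=\frac1{n\E\Delta_1}\sum_{j=1}^n\Gamma_j,\qquad
f_n(x)=\frac1{n\E\Delta_1}\sum_{j=1}^n\Delta_j .
\]

\section{Assumptions and main results}

\noindent Below, $c$ is a constant, $\phi$ is a positive function with
$\phi(u)\to0$ as $u\downarrow0$, and $\phi_n=\phi(h_n)$.

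\medskip
\noindent\textbf{Assumptions}
\begin{itemize}
\item[A1 (i)] $F(u)\le c\,\phi(u)$ for small $u>0$.
\item[(ii)] $\sup_{j\ne l}P(D_j\le u,\,D_l\le u)\le c\,\phi(u)^2$ for small
$u>0$.
\item[A2 (i)] $0\le K\le c\,\one_{[0,1]}$.
\item[(ii)] $K$ is Lipschitz on $[0,\infty)$.
\item[(iii)] $\E\Delta_1^p/\phi_n\to C_pf_1(x)$ for $p=1,2$, where $C_1>0$ and
$f_1(x)>0$.
\item[A3 (i)] $\Lip(\varphi)<\infty$.
\item[(ii)] $\E e^{|\varphi(Y_1)|}<\infty$.
\item[(iii)] $|r(u)-r(x)|\le c\,\|u-x\|^\beta$ for all $u$ and some $\beta>0$.
\item[(iv)] $g_2(u)=\E(\varphi^2(Y_1)\mid X_1=u)$ is continuous at $x$.
\end{itemize}

\noindent These are the hypotheses of \cite{Douge} in the form in which his
proof uses them, several being weakened. His printed list needs care at two
points. The claims made about them here are verified at the end of Section~3.

\emph{The kernel.} Douge also asks that $K$ be bounded away from zero on
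$[0,1]$. No function satisfying A2(i)--(ii) has this property, so we drop it.
The other way out would be to require $K$ to be Lipschitz on $[0,1]$ only.
His covariance bounds then no longer apply, and the theorem becomes false.

\emph{The constants.} Douge defines
\begin{equation}\label{eq:Cp}
C_p=\lim_{u\to0}\frac{u}{\phi(u)}\int_0^1K^p(y)\phi'(uy)\,dy
\end{equation}
and uses this formula only to assert the limit A2(iii). That limit does follow
when $f_1(x)=\lim_{u\to0}F(u)/\phi(u)$, which is the density of \cite{GHP}
recalled in his introduction. His two-sided bound $F\asymp f_1(x)\phi$ is not
enough: it allows $f_1$ to be doubled, which would halve the limiting variance
without changing the estimator. We therefore also record a form of the result,
(\ref{eq:cf}) below, that needs no normalization of $f_1$.

\begin{theorem}[\citealp{Douge}]\label{thm}
Let $b>0$, $0<\delta<1$ and $a>(2+b)/(\delta b)$. Assume A1, A2(i)--(ii), A3,
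\begin{equation}\label{eq:rates}
\lambda_m=O(m^{-a}),\qquad \phi_n=O(h_n^b),\qquad n\phi_n^{1+2\delta}\to\infty,
\end{equation}
and
\begin{equation}\label{eq:log}
(\log n)^2\phi_n^{a\delta-1-2/b}\to0 .
\end{equation}
Then, for every real $t$,
\begin{equation}\label{eq:cf}
\E\exp\Big(\frac{\ii t}{\sqrt{n\phi_n}}\sum_{j=1}^n(\Gamma_j-\E\Gamma_j)\Big)
-\exp\Big(-\frac{t^2g_2(x)\,\E\Delta_1^2}{2\phi_n}\Big)\to0 .
\end{equation}
If A2(iii) also holds, then
\begin{gather*}
\sqrt{n\phi_n}\,\big(g_n(x)-\E g_n(x)\big)\xrightarrow{d}
\mathcal N\big(0,\sigma_1^2(x)\big),\\
\sqrt{n\phi_n}\,\Big(g_n(x)-r(x)f_n(x)-\E\big[g_n(x)-r(x)f_n(x)\big]\Big)
\xrightarrow{d}\mathcal N\big(0,\sigma_2^2(x)\big),
\end{gather*}
with
\[
\sigma_1^2(x)=\frac{C_2}{C_1^2}\,\frac{g_2(x)}{f_1(x)},\qquad
\sigma_2^2(x)=\frac{C_2}{C_1^2}\,\frac{g_2(x)-r^2(x)}{f_1(x)} .
\]
\end{theorem}

\begin{corollary}[\citealp{Douge}]\label{cor}
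With $a,b,\delta$ as above, assume A1--A3, (\ref{eq:rates}) and
$nh_n^{2\beta}\phi_n\to0$. Then
\[
\sqrt{n\phi_n}\,\big(r_n(x)-r(x)\big)\xrightarrow{d}
\mathcal N\big(0,\sigma_2^2(x)\big).
\]
\end{corollary}

\section{Proofs}

\noindent Quasi-association is used only in the following lemma. For complex
variables we put $\Cov(U,V)=\E(UV)-\E U\,\E V$.

\begin{lemma}\label{lem}
Let $w:\mathcal E\to\R$ be bounded and $L$-Lipschitz, let $\xi_j=w(Z_j)$, and
let $\mu=\sup_{j\ne l}\E|\xi_j\xi_l|+(\E|\xi_1|)^2$. For all $\theta\in\R$ and
all integers $m,n\ge1$,
\[
\big|\E e^{\ii\theta(\xi_1+\dots+\xi_n)}-(\E e^{\ii\theta\xi_1})^n\big|
\le n\theta^2\,(m\mu+4L^2\lambda_m).
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $\chi=\E e^{\ii\theta\xi_1}$ and $S_j=\xi_1+\dots+\xi_j$, with $S_j=0$ for
$j\le0$. Since $\Cov(e^{\ii\theta S_{j-1}},e^{\ii\theta\xi_j})
=\E e^{\ii\theta S_j}-\chi\,\E e^{\ii\theta S_{j-1}}$, we have
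\[
\E e^{\ii\theta S_n}-\chi^n
=\sum_{j=1}^n\chi^{n-j}\,\Cov\big(e^{\ii\theta S_{j-1}},e^{\ii\theta\xi_j}\big).
\]
Here $|\chi|\le1$, and the $j$th covariance equals
\[
\Cov\big(e^{\ii\theta S_{j-1}}-e^{\ii\theta S_{j-m}},\,e^{\ii\theta\xi_j}-1\big)
+\Cov\big(e^{\ii\theta S_{j-m}},\,e^{\ii\theta\xi_j}\big).
\]
In the first term, the two arguments have moduli at most
$|\theta|\,|S_{j-1}-S_{j-m}|$ and $|\theta|\,|\xi_j|$. The difference
$S_{j-1}-S_{j-m}$ is a sum of fewer than $m$ variables $\xi_l$ with $l\ne j$.
So this term has modulus at most $\theta^2m\mu$.

The second term vanishes if $j\le m$. Otherwise, expand it into four
covariances of sines and cosines, and replace every $Z_l$ by its projection on
the coordinates $0,\dots,d$. The sines and cosines become
$|\theta|L$-Lipschitz functions of these coordinates, because the $\ell^1$ norm
dominates the Euclidean norm. By Definition~\ref{def} with $I=\{1,\dots,j-m\}$
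and $J=\{j\}$, each of the four covariances has modulus at most
$\theta^2L^2\lambda_m$. Dominated convergence as $d\to\infty$ removes the
projections. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm}.}
Fix $t$, and put $\theta=t/\sqrt{n\phi_n}$ and
$\varepsilon=\min\{\delta,(1-\delta)/3\}$. By (\ref{eq:rates}), $\theta\to0$.
We take $n$ large and write $C$ for constants independent of $n$.

We have $|\Gamma_j|\le c\,|\varphi(Y_j)|\one_{\{D_j\le h_n\}}$, and
$\varphi(Y_1)$ has moments of all orders. Hence A1 and H\"older's inequality
$\E(|W|\one_A)\le\|W\|_{1/\varepsilon}P(A)^{1-\varepsilon}$ give
\begin{equation}\label{eq:mom}
\E|\Gamma_1|+\E|\Gamma_1|^3\le C\phi_n^{1-\varepsilon},\qquad
\sup_{j\ne l}\E|\Gamma_j\Gamma_l|\le C\phi_n^{2-2\varepsilon}.
\end{equation}

\emph{Reduction to one summand.} Let $T(v)$ be the point of
$[-\log n,\log n]$ nearest to $v$. Take
$w(u,y)=T(\varphi(y))K(\|x-u\|/h_n)$, so that
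$\xi_j=T(\varphi(Y_j))\Delta_j$. This function is bounded and Lipschitz, with
\[
L\le c\,\Lip(\varphi)+\Lip(K)\,h_n^{-1}\log n\le C\phi_n^{-1/b}\log n .
\]
As $|\xi_j|\le|\Gamma_j|$, (\ref{eq:mom}) gives
$\mu\le C\phi_n^{2-2\varepsilon}$. Also
$|v-T(v)|=(|v|-\log n)_+\le e^{|v|}/n$, so $n\E|\Gamma_1-\xi_1|\le C$ by A3(ii).
Replacing the $\Gamma_j$ by the $\xi_j$ therefore changes each of the two terms
on the left of the next display by at most $C|\theta|$. Lemma~\ref{lem} with
$m=\lceil\phi_n^{-\delta}\rceil$ now yields
\begin{equation}\label{eq:main}
\Big|\E e^{\ii\theta\sum_{j\le n}\Gamma_j}-(\E e^{\ii\theta\Gamma_1})^n\Big|
\le C\Big(|\theta|+\phi_n^{1-\delta-2\varepsilon}
+(\log n)^2\phi_n^{a\delta-1-2/b}\Big)\to0 .
\end{equation}
Centering the $\Gamma_j$ multiplies both terms by
$e^{-\ii n\theta\E\Gamma_1}$, so (\ref{eq:main}) holds for the centered
variables too.

\emph{Expansion for one summand.} By A3(iv), the bound
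$\E\Delta_1^2\le C\phi_n$ and (\ref{eq:mom}),
\begin{gather*}
\Var\,\Gamma_1=\E\big(g_2(X_1)\Delta_1^2\big)-(\E\Gamma_1)^2
=g_2(x)\,\E\Delta_1^2+o(\phi_n),\\
n|\theta|^3\,\E|\Gamma_1-\E\Gamma_1|^3\le C\,(n\phi_n^{1+2\varepsilon})^{-1/2}\to0,
\end{gather*}
the last limit because $\varepsilon\le\delta$. Taylor's formula gives
\[
\E e^{\ii\theta(\Gamma_1-\E\Gamma_1)}
=1-\frac1n\cdot\frac{t^2g_2(x)\,\E\Delta_1^2}{2\phi_n}+o\Big(\frac1n\Big).
\]
Since $\E\Delta_1^2/\phi_n$ is bounded, taking $n$th powers and using
(\ref{eq:main}) proves (\ref{eq:cf}).

Under A2(iii), the normalized sum in (\ref{eq:cf}) thus converges in law to
$\mathcal N(0,C_2f_1(x)g_2(x))$. Multiplying it by
$\phi_n/\E\Delta_1\to1/(C_1f_1(x))$ gives the first limit. The second limit is
the first one for the function $\varphi-r(x)$. This function satisfies A3,
since its conditional second moment $g_2(u)-2r(x)r(u)+r^2(x)$ is continuous at
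$x$, with value $g_2(x)-r^2(x)$. \qed

\bigskip
\noindent\textbf{Proof of Corollary \ref{cor}.}
We have $n\phi_n^{1+2\beta/b}\le Cnh_n^{2\beta}\phi_n\to0$, so $\phi_n$ is
eventually below a negative power of $n$. As $a\delta>1+2/b$, condition
(\ref{eq:log}) holds and Theorem~\ref{thm} applies. With $\varphi\equiv1$ it
shows that $f_n(x)\to1$ in probability. By A3(iii),
\[
\big|\E[g_n(x)-r(x)f_n(x)]\big|
=\frac{\big|\E[(r(X_1)-r(x))\Delta_1]\big|}{\E\Delta_1}
\le c\,h_n^\beta=o\big((n\phi_n)^{-1/2}\big).
\]
When $f_n(x)>0$ we have $r_n(x)-r(x)=(g_n(x)-r(x)f_n(x))/f_n(x)$, and Slutsky's
lemma concludes. \qed

\bigskip
\noindent\textbf{Verification of the comments in Section 2.}
Nothing below is used in the proofs above.

\medskip
\emph{The constants.} Suppose that $F(u)/\phi(u)\to f_1(x)>0$, that $\phi$ is
differentiable with $\phi'$ integrable near $0$, and that (\ref{eq:Cp}) holds.
As $F$ is nondecreasing, $F(h_ny)=f_1(x)\phi(h_ny)+o(\phi_n)$ uniformly in
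$y\in(0,1]$. Since $K(1)=0$, Fubini's theorem and an integration by parts give
\[
\E\Delta_1^p=-\int_0^1(K^p)'(y)F(h_ny)\,dy
=f_1(x)\,h_n\int_0^1K^p(y)\phi'(h_ny)\,dy+o(\phi_n).
\]
Dividing by $\phi_n$ yields the limit in A2(iii).

\medskip
\emph{The kernel.} We show that the theorem fails for $K=\one_{[0,1]}$. Take
$\mathcal H=\R$, $x=0$, $Y_j=1$ and $\varphi\equiv1$. Let the $N_j$ be i.i.d.\
with $P(N_j=k)=2^{-k}$, $k\ge1$. For each $k$, let $(V_j^k)_{j\ge1}$ be the
stationary Markov chain with the symmetric triangular law on $[-1/4,1/4]$ that,
at each step, is redrawn from this law with probability $32^{-k}$ and otherwise
does not move. Take all these sequences independent, and set
\[
X_j=2^{-N_j}+2^{-N_j^2}\,V_j^{N_j}\in
\big[\tfrac34\,2^{-N_j},\tfrac54\,2^{-N_j}\big].
\]

These intervals are disjoint for different values of $N_j$, so $X_j$ is
nondecreasing in $-N_j$ and in each $V_j^k$. The chains are stochastically
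monotone, so quantile transforms realize them as nondecreasing functions of
independent uniform variables. Nondecreasing functions of independent variables
are associated \citep{EPW}, and square integrable associated variables are
quasi-associated \citep{BSh}. Thus $(Z_j)$ is quasi-associated. Conditioning on
$(N_j,N_{j+s})$ gives, for all $s\ge1$ and $a>0$,
\[
0\le\Cov(X_j,X_{j+s})\le\sum_k4^{-k^2}(1-32^{-k})^s
\le C(a)\,s^{-a-1}\sum_k4^{-k^2}32^{k(a+1)} .
\]
Hence $\lambda_m=O(m^{-a})$ for every $a$.

The function $F$ is continuously differentiable on $(0,\infty)$, and
$F(u)\asymp u$ near $0$. Take $\phi=F$ and $f_1(x)=1$; then (\ref{eq:Cp}) and
A2(iii) hold with $C_1=C_2=1$. The events $\{2^{-N_j}\le4u/3\}$ are independent,
have probability $O(u)$ and contain $\{D_j\le u\}$, which gives A1(ii).
Assumption A3 is trivial. Let $h_n=2^{-k}$ for $16^k\le n<16^{k+1}$. Then
$\phi_n\asymp h_n\asymp n^{-1/4}$, so (\ref{eq:rates}) and (\ref{eq:log}) hold
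with $b=1$, $\delta=1/2$ and $a=7$.

Now let $n=16^k$. With probability at least $1-2^{-k}$ we have
$V_1^k=\dots=V_n^k$. On this event $\sum_{j\le n}\Delta_j$ equals either
$\#\{j\le n:N_j>k\}$ or $\#\{j\le n:N_j\ge k\}$. These counts are binomial with
means $8^k$ and $2\cdot8^k$, whereas $n\E\Delta_1=\frac32\,8^k$. Along this
subsequence, therefore, $|g_n(x)-\E g_n(x)|\to1/3$ in probability, and
$\sqrt{n\phi_n}\,(g_n(x)-\E g_n(x))$ is not even tight.

\begin{thebibliography}{99}

\bibitem[Ango Nze et al.(2002)]{ABD}
Ango Nze, P., B\"uhlmann, P. and Doukhan, P. (2002). Weak dependence beyond
mixing and asymptotics for nonparametric regression.
\emph{Ann. Statist.} \textbf{30}, 397--430.

\bibitem[Bardet et al.(2008)]{BDLR}
Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent
Lindeberg central limit theorem and some applications.
\emph{ESAIM Probab. Stat.} \textbf{12}, 154--172. arXiv:math/0701872.

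\bibitem[Bouzebda et al.(2022)]{BLM}
Bouzebda, S., Laksaci, A. and Mohammedi, M. (2022). Single index regression
model for functional quasi-associated time series data.
\emph{REVSTAT} \textbf{20}, 605--631.

\bibitem[Bulinski and Shabanovich(1998)]{BSh}
Bulinski, A. and Shabanovich, E. (1998). Asymptotical behaviour for some
functionals of positively and negatively dependent random fields.
\emph{Fundam. Prikl. Mat.} \textbf{4}, 479--492.

\bibitem[Bulinski and Suquet(2001)]{BS}
Bulinski, A. and Suquet, C. (2001). Normal approximation for quasi-associated
random fields. \emph{Statist. Probab. Lett.} \textbf{54}, 215--226.

\bibitem[Coulon-Prieur and Doukhan(2000)]{CD}
Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem
under a new weak dependence condition.
\emph{Statist. Probab. Lett.} \textbf{47}, 61--68.

\bibitem[Daoudi and Mechab(2019)]{DM}
Daoudi, H. and Mechab, B. (2019). Asymptotic normality of the kernel estimate
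of the conditional distribution function for quasi-associated data.
\emph{Pak. J. Stat. Oper. Res.} \textbf{15}.

\bibitem[Douge(2018)]{Douge}
Douge, L. (2018). Nonparametric regression estimation for quasi-associated
Hilbertian processes. arXiv:1805.02422.

\bibitem[Esary et al.(1967)]{EPW}
Esary, J. D., Proschan, F. and Walkup, D. W. (1967). Association of random
variables, with applications. \emph{Ann. Math. Statist.} \textbf{38},
1466--1474.

\bibitem[Ferraty and Vieu(2004)]{FV}
Ferraty, F. and Vieu, P. (2004). Nonparametric models for functional data, with
application in regression, time-series prediction and curve discrimination.
\emph{J. Nonparametr. Stat.} \textbf{16}, 111--125.

\bibitem[Gasser et al.(1998)]{GHP}
Gasser, T., Hall, P. and Presnell, B. (1998). Nonparametric estimation of the
mode of a distribution of random curves.
\emph{J. R. Stat. Soc. Ser. B} \textbf{60}, 681--691.

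\bibitem[Masry(2005)]{Masry}
Masry, E. (2005). Nonparametric regression estimation for dependent functional
data: asymptotic normality. \emph{Stochastic Process. Appl.} \textbf{115},
155--177.

\bibitem[Newman(1980)]{Newman}
Newman, C. M. (1980). Normal fluctuations and the FKG inequalities.
\emph{Comm. Math. Phys.} \textbf{74}, 119--128.

\end{thebibliography}

\end{document}
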